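# Tight Bounds on Experiments for Learning the Observable Graph under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many interventions are needed to learn the directed edges among the $n$ observed variables of an acyclic causal model with latent confounders. We use the setting of Kocaoglu, Shanmugam and Bareinboim: variables are discrete, interventions may have any size, all post-interventional distributions are faithful, and independence tests are exact. For maximum in-degree $d$, their algorithm uses $O(d\log^2 n)$ interventions. We show that the optimal number for adaptive randomized learners is $\Theta(d+\log n)$. Two further lower bounds mark the limits of this additive rate. Non-adaptive learners need $\Omega(d\log(2n/d))$ interventions. If only the chromatic number $\chi$ is bounded, the optimal number is $\Theta(\chi\log(2n/\chi))$, even with adaptivity and randomization. The lower bounds use state spaces that grow with $n$, and they hold even for learners that see every post-interventional distribution they request exactly.

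## 1 Introduction

An experiment can show that one variable affects another. Deciding whether the effect is direct is harder, especially when some common causes are unmeasured. Without such latent variables, $O(\log n)$ interventions identify any causal graph on $n$ variables [9]. With them, conditioning on a mediator can open a confounded path, and the worst-case number of experiments becomes linear in $n$ [5].

Kocaoglu, Shanmugam and Bareinboim [10] showed that sparse or shallow graphs escape this worst case. They learn the *observable graph*, the directed graph among the measured variables, in two ways. A randomized non-adaptive algorithm uses $O(d\log^2 n)$ interventions, where $d$ bounds the in-degree. A deterministic adaptive algorithm uses $O(l+\log n)$, where $l$ is the length of the longest directed path. They then locate the latents in a separate stage, which we do not study.

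Later work changed the parameters or the model. Addanki et al. [1] give bounds in terms of a class of colliders, together with lower bounds for non-adaptive designs. Xu and Zhang [11] allow directed cycles and prove upper and lower bounds for a layered approach. For a related undirected problem, in which a query returns the components of an induced subgraph, Harviainen and Parviainen [8] obtain $O(\Delta^2\log n)$ and $\Omega(\Delta^2)$ at maximum degree $\Delta$. For the observable graph, we know of no earlier bound in terms of $d$ and $n$ that improves on the $O(\min\{n,d\log n\})$ given by the baselines of Section 2.

Under the assumptions of [10], our contributions are the following. Throughout, $1\le d<n$ and $2\le\chi\le n$.

- For in-degree at most $d$, adaptive randomized learning takes $\Theta(d+\log n)$ interventions. Our algorithm is always correct, uses six rounds, and meets this bound in expectation and with high probability.
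- Adaptivity is necessary for this rate. Non-adaptive learners need $\Omega(d\log(2n/d))$ interventions, even when $l\le2$.
- Both $d+1$ and $l+1$ bound the chromatic number $\chi$, which suggests a common bound $O(\chi+\log n)$. We show that this is false: the optimal number is $\Theta(\chi\log(2n/\chi))$.
- For in-degree at most $d$, deterministic adaptive learners can achieve $O(\min\{d\log(2n/d),\,d^2+\log n\})$. We do not know whether this is tight.

### Background

A structural causal model has a set $V$ of $n\ge2$ observable variables with finite state spaces. Each is a function of its observable parents, of private noise, and of latent variables. Every latent has two observable children, and all noises and latents are independent. Any number of pairs may share a latent. The observable graph $D$ is a directed acyclic graph (DAG) on $V$. Degrees, path lengths and chromatic numbers always refer to $D$.

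We write $\mathrm{Pa}(v)$ and $\mathrm{An}(v)$ for the parents and proper ancestors of $v$ in $D$, and extend both to sets by taking unions. Logarithms are to base 2.

An intervention on $S\subseteq V$ assigns independent uniform values to the variables of $S$. The other variables are *free*. We assume *post-interventional faithfulness*: after any intervention, the conditional independences among observables are exactly those given by d-separation in the causal graph with the edges into $S$ removed.

Our algorithms use only an exact test for marginal independence of two variables. Our lower bounds apply to a stronger learner, which receives the whole joint distribution of $V$ after each intervention. Such a learner *has budget $T$* on a class of graphs if, for every faithful model with observable graph in the class, it makes at most $T$ interventions and outputs $D$ with probability at least $2/3$. It is *non-adaptive* if it chooses all its interventions before seeing any outcome.

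### Results and outline of the paper

Sections 2 and 3 show that the causal problem is equivalent, in the worst case, to a query problem on DAGs. Section 4 proves the lower bounds. Section 5 gives the algorithms, the main one having three steps:

$$\emptyset\xrightarrow{(a)}\text{Guessed parent sets}\xrightarrow{(b)}\text{Certified parent sets}\xrightarrow{(c)}\text{Observable graph}$$

(a) Five random colorings give each vertex a list of candidate parents. Some lists are long, but with high probability the graph they define can be colored with $O(d+\log n)$ colors. This yields a guess for each parent set.

(b) A coloring that is strictly monotone under inclusion of the guesses certifies every correct guess with $O(d)$ interventions.

(c) With high probability, the uncertified vertices contain no long directed path. The layered algorithm of [10] then finishes in $O(\log n)$ interventions.

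Proofs not given in the text are in the Appendix.

## 2 Interventions as Queries: A simple baseline

We describe an intervention by its free set $U=V\setminus S$. For $v\in U$, let $A_U(v)$ be the set of vertices that reach $v$ by a directed path inside $U$, including $v$. Put

$$B_U(v)=\mathrm{Pa}(A_U(v))\setminus A_U(v).$$

Thus $B_U(v)$ consists of the intervened vertices that reach $v$ through free vertices. By [10, Lemma 1], an intervened variable $s$ and a free variable $v$ are dependent exactly when $s\in B_U(v)$. One intervention therefore implements the *query* $U$, whose *answer* is $(B_U(v))_{v\in U}$.

Clearly $B_U(v)\subseteq\mathrm{An}(v)$, and $|B_U(v)|\le d\,|A_U(v)|$ when the in-degree is at most $d$. Splitting a path at its last edge gives

$$B_U(v)=(\mathrm{Pa}(v)\setminus U)\ \cup\bigcup_{p\in \mathrm{Pa}(v)\cap U}B_U(p).\tag{1}$$

In particular, $B_U(v)=\mathrm{Pa}(v)$ whenever $v$ has no free parent. Hence the $n$ singleton queries determine $D$.

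To *sweep* a coloring of a subset of $V$ is to query each of its color classes. Uncolored vertices are intervened on throughout. A sweep costs one query per color and returns one set $B(v)$ for each colored vertex $v$. The next lemma is Theorems 1 and 2 of [10], applied to a subset of the vertices.

**Lemma 1.** *For any $R\subseteq V$, one round of $2\lceil\log n\rceil$ queries determines the ancestor relation of the subgraph induced on $R$. If its longest directed path has $h$ vertices, a second round of $h$ queries determines $\mathrm{Pa}(v)$ for every $v\in R$.*

Standard random sampling, as used in [1, 8], already saves one logarithm over [10]. Put each vertex into $U$ independently with probability $1/(d+2)$. Discard the possible edge $u\to v$ if $v\in U$ and $u\notin U\cup B_U(v)$. A true edge is never discarded. A false edge is discarded whenever $v\in U$ and $U$ avoids $\mathrm{Pa}(v)\cup\{u\}$, which has probability at least $1/(e(d+2))$. By a union bound, $O(d\log n)$ non-adaptive queries suffice with high probability.

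## 3 Models That Reveal Only Ancestral Relations

A lower bound for queries does not automatically apply to causal learners. A learner might condition on other variables, compare different experiments, or use the do-see test of [10]. We construct models on which none of this gives extra information.

**Theorem 1.** *For every $n$ there are finite state spaces and a family of models $\mathcal M_D$, one for each DAG $D$ on $V$, with the following properties.*

1. *$\mathcal M_D$ has observable graph $D$ and a latent for every pair of observables.*
2. *Every post-interventional distribution of $\mathcal M_D$ is strictly positive and faithful.*
3. *For every $U$, the distribution with free set $U$ depends on $D$ only through the answer to the query $U$.*

In these models a signal travels along every directed path, masked by one-time pads held in the latents. The endpoint can remove the pads only if the interior of the path is free. It then uses inclusion–exclusion, so that its response depends on whether such a path exists and on nothing else about the paths.

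Eberhardt [6] gave pairs of models that a restricted family of experiments cannot distinguish. Theorem 1 treats all graphs and all experiments at once, which our adaptive lower bounds require. On the models $\mathcal M_D$, any learner can be simulated by a query algorithm with the same budget and adaptivity. It therefore suffices to prove lower bounds for queries.

## 4 Lower Bounds for the Observable Graph

### 4.1 Adaptive Learners

**Theorem 2.** *The following hold for adaptive randomized learners.*

*(a) For $1\le d<n$, the graphs of in-degree at most $d$ require budget $\Omega(d+\log n)$. This remains true if the total degree and the longest path are also at most $d$.*

*(b) For $2\le\chi\le n$, the graphs of chromatic number at most $\chi$ require budget $\Omega(\chi\log(2n/\chi))$.*

The hard instance for (b) interleaves $k=\lfloor\chi/2\rfloor$ classes along a line and includes every forward edge between different classes. A sparse random matching is hidden inside the classes. A hidden edge is invisible whenever a free vertex of another class lies between its endpoints. Each query can therefore examine only one class in each stretch of the line, while each class needs logarithmically many examinations. We make this precise with the random deletion argument of Hansel's lemma [7].

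### 4.2 Non-adaptive Learners

**Theorem 3.** *Let $1\le d<n$. A non-adaptive randomized learner for graphs with in-degree at most $d$ and longest path at most $2$ requires budget $\Omega(d\log(2n/d))$.*

The proof reduces to the counting bound of group testing [2]. Together with Section 2, it shows that the non-adaptive complexity is $\Theta(d\log n)$ when $d\le n^{1-\delta}$ for a fixed $\delta>0$. In this range, the bound $O(d\log^2 n)$ of [10] can be improved by exactly one logarithmic factor without adaptivity.

## 5 Learning the Observable Graph

### 5.1 Two Deterministic Algorithms

A path between two vertices of an interval in a topological order stays inside that interval. Disjoint intervals can therefore be learned with the same queries. Merging them in pairs matches Theorem 2(b).

**Theorem 4.** *A deterministic adaptive algorithm learns any observable graph of chromatic number at most $\chi$, where $2\le\chi\le n$, with $O(\chi\log(2n/\chi))$ interventions. It computes optimal colorings. A polynomial-time version uses $O(d\log(2n/d))$ interventions for in-degree at most $d$, where $1\le d<n$.*

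For small $d$ the product can be avoided. An unknown parent that is left free exposes its own last parent. We use this clue, together with the labeling trick of Cole and Vishkin [4], to intervene on that parent in a later query.

**Theorem 5.** *Given a bound $d\ge1$ on the in-degree, a deterministic adaptive algorithm learns the observable graph in polynomial time with $O(d^2+\log n)$ interventions.*

### 5.2 A Randomized Algorithm

A sweep of a random coloring with $O(d)$ colors returns the exact parent set of most vertices, but does not say which ones. Repeating it until every vertex is likely to have succeeded is what makes the baseline expensive. The following lemma lets us recognize success instead.

**Lemma 2 (Certification).** *Suppose we know the ancestor relation and have an arbitrary guess $H(v)\subseteq V$ for each $v$. For any integer $d\ge1$, at most $4d+2$ queries in two rounds produce a set $R\subseteq V$ and the true parent set of every $v\notin R$. If $H(v)=\mathrm{Pa}(v)$ and $|H(v)|\le d$, then $v\notin R$.*

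The key is to give $v$ the $(|H(v)|+1)$-th available color, where greedy coloring would give it the first. Strictly nested guesses then receive different colors.

---

**Algorithm 1** GuessAndCertify. Given a bound $d$ on the in-degree, outputs $D$.

Set $K=d+\lceil\log n\rceil$ and $W=128K$.

1. Learn the ancestor relation by Lemma 1. In the same round, sweep five independent uniformly random colorings $c_1,\dots,c_5:V\to[W]$. Call the answers $B_1(v),\dots,B_5(v)$.
2. Let $C(v)$ be the union of the two smallest of these five sets. The *level* of $v$ is the least $j\ge0$ such that both have size at most $d\cdot2^{2^j}$.
3. Give each level its own palette of colors. In topological order, give $v$ the first color of its level's palette that does not occur on $C(v)$. Sweep this coloring, and call the answers $H(v)$.
4. Apply Lemma 2 to the guesses $H(v)$, obtaining $R$ and the parent sets of all vertices outside $R$.
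5. Apply Lemma 1 to $R$, obtaining the remaining parent sets.

---

A list $C(v)$ can be much longer than $K$, so it is not clear that Step 3 is cheap. However, $v$ competes for colors only with the members of $C(v)$ on its own level. We show that the resulting bounds on the palette sizes decrease geometrically.

**Lemma 3.** *If the in-degree is at most $d$, then with probability at least $1-n^{-2}$, Step 3 uses at most $20K$ colors.*

The last step follows the pattern introduced by Beck [3], in which a random phase leaves a remainder simple enough to solve deterministically. Here out-degrees are unbounded, and we control the depth of the remainder.

**Lemma 4.** *If the in-degree is at most $d$, then with probability at least $1-n^{-2}$, the set $R$ contains no directed path on $\lceil\log n\rceil$ vertices.*

**Theorem 6.** *Algorithm 1 runs in polynomial time, uses six rounds of interventions, and always outputs $D$. If the in-degree is at most $d$, it uses at most $700(d+\lceil\log n\rceil)$ interventions with probability at least $1-2n^{-2}$, and $O(d+\log n)$ in expectation.*

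By Markov's inequality, truncating the algorithm gives a learner with budget $O(d+\log n)$. We can combine it with Lemma 1 for shallow graphs, and apply Theorem 2(a) with $\min\{d,l\}$ in place of $d$.

**Corollary 1.** *Let $1\le d,l<n$. For graphs with in-degree at most $d$ and longest path at most $l$, the optimal budget of an adaptive randomized learner is $\Theta(\min\{d,l\}+\log n)$.*

**Remark.** With more rounds, $d$ need not be known. Run Algorithm 1 with parameters $d'=2^i\lceil\log n\rceil$ for $i=0,1,\dots$, abandoning a run before it exceeds $700(d'+\lceil\log n\rceil)$ queries. Any completed run is correct. For $n\ge3$, each run with $d'\ge d$ is abandoned with probability at most $2/9$, so the expected total is $O(d+\log n)$.

## 6 Conclusions

Under the assumptions of [10], adaptive randomized learning of the observable graph costs the in-degree plus $\log n$, up to constant factors. A product of the two kinds of terms is unavoidable without adaptivity, or when only the chromatic number is bounded. We have not determined the deterministic complexity for in-degree $d$. It lies between $\Omega(d+\log n)$ and $O(\min\{d\log(2n/d),\,d^2+\log n\})$.

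## Appendix

### Proof of Lemma 1

Give the vertices distinct labels of $\lceil\log n\rceil$ bits. For each position and each bit value, query the vertices of $R$ with that value in that position. Every pair $(u,v)$ with $u\in R\cap B_U(v)$ is joined by a directed path inside $R$. Every edge inside $R$ appears as such a pair in some query. The transitive closure of these pairs is therefore the required relation.

Now color $v\in R$ by the number of vertices on the longest path inside $R$ that ends at $v$. No vertex shares its color with a parent, so a sweep returns the parent sets. □

### Proof of Theorem 1

Every observable is a vector of $\pm1$ *coordinates*. A *coin* is an independent uniform sign. A private coin of $v$ is part of the noise of $v$, and a coin shared by $u$ and $v$ is part of their latent. An intervention replaces all coordinates of a variable by coins.

Fix a free set $U$. Put $\beta(a,w)=1$ if $w\in U$ and $a\in\{w\}\cup B_U(w)$, and put $\beta(a,w)=0$ otherwise.

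**Channels.** For $a,w\in V$ we first build a *channel*. It has a set of coordinates that does not depend on $D$, including a source coordinate $x$ at $a$. It also has an unobserved sign $Y$, computed inside the equation of $w$. We show that under every intervention its coordinates are independent coins, and that when $w$ is free,

$$\mathbb E[Y\mid\text{coordinates of the channel}]=\varepsilon\,\beta(a,w)\,x.\tag{2}$$

Here $\varepsilon\in(0,1)$ depends only on $n$.

Suppose $a\ne w$. Let $\Pi$ be the set of all sequences of distinct vertices from $a$ to $w$, and let $\varepsilon=2^{-|\Pi|-1}$. The vertex $a$ has two coordinates: a private coin $x$, and $t=r$, where $r$ is a coin shared with $w$.

For each $P=(z_0,\dots,z_k)\in\Pi$ and each of the three *messages* $\mu\in\{1,x,xt\}$, give every interior vertex $z_i$ a new coordinate $q_i$. If $P$ is not a directed path of $D$, these coordinates are private coins. If it is, set $q_0=\mu$ and

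$$q_i=q_{i-1}r_i\quad(0<i<k),\qquad y_{P,\mu}=q_{k-1}r_1\cdots r_{k-1},$$

where $r_i$ is a new coin shared by $z_i$ and $w$. The vertex $w$ can compute $y_{P,\mu}$ from its parent $z_{k-1}$ and its latents.

In topological order, each coordinate is either a new coin or a function of earlier coordinates multiplied by a new coin. The coordinates are therefore independent coins.

Call a path of $D$ *intact* if its interior is free. If $P$ is intact, then $y_{P,\mu}=\mu$. Otherwise some interior vertex $z_i$ is intervened on, and $y_{P,\mu}$ has the factor $r_i$, which affects no coordinate of the channel and no other $y$. Similarly, $r=t$ if $a$ is free, and otherwise $r$ affects no coordinate of the channel. So, given the coordinates, the signs $y_{P,\mu}$ of the non-intact paths are independent coins, and $r$ is a further independent coin if $a\notin U$.

The vertex $w$ privately draws $(\mathcal P,\sigma)$ uniformly from $2^\Pi\times\{0,1\}$. Unless $\mathcal P$ is a nonempty set of directed paths of $D$, it takes $Y$ to be a private coin. Otherwise, with $P_1$ the first member of $\mathcal P$ in a fixed order, it takes

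$$Y=(-1)^{|\mathcal P|+1}\Big(\prod_{P\in\mathcal P\setminus\{P_1\}}y_{P,1}\Big)\cdot\begin{cases}y_{P_1,x}&\text{if }\sigma=0,\\-r\,y_{P_1,xt}&\text{if }\sigma=1.\end{cases}$$

Given the coordinates and $(\mathcal P,\sigma)$, the mean of $Y$ is zero unless $\mathcal P$ is a nonempty set of intact paths. In that case, the means for the two values of $\sigma$ add up to $(-1)^{|\mathcal P|+1}x\,\mathbf 1[a\notin U]$. The sum of $(-1)^{|\mathcal P|+1}$ over all nonempty sets of intact paths is $1$ if an intact path exists, and $0$ otherwise. This proves (2) for $a\ne w$.

For $a=w$, the channel has only the private coin $x$ as a coordinate. We let $Y$ be $x$ times a private sign of mean $\varepsilon$, and (2) again holds.

**The model.** For each $(a,b,w,w')\in V^4$ with $a\ne b$, form a *gadget* from new channels for $(a,w)$ and $(b,w')$. Let their sources be $x,x'$ and their signs $Y,Y'$. Add the coordinates $o=Y\lambda$ at $w$ and $o'=Y'\lambda$ at $w'$, where $\lambda$ is a new coin shared by $w$ and $w'$ (private if $w=w'$).

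The model $\mathcal M_D$ consists of all these gadgets, with independent randomness. The only observables that an equation reads are its parents in $D$, and it reads each of them through a one-edge path. Every pair of observables shares coins. This gives property 1.

If $w$ or $w'$ is intervened on, then $o,o'$ are independent coins given the channel coordinates. Otherwise their conditional law is invariant under flipping both, and the conditional mean of $oo'=YY'$ is given by (2). In every case, the coordinates of the gadget have density

$$1+\varepsilon^2\beta(a,w)\beta(b,w')\,xx'oo'\tag{3}$$

with respect to the uniform distribution. The distribution of $V$ is the product of these laws over all gadgets. This proves property 3 and strict positivity.

**Faithfulness.** In any such model, d-separation implies conditional independence. For the converse it suffices to consider single vertices $a,b$ that are d-connected given $Z\subseteq V\setminus\{a,b\}$.

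There is a vertex $w\in Z\cup\{a,b\}$ with $\beta(a,w)=1$. If $a$ is free, take $w=a$. Otherwise an open path from $a$ to $b$ starts with an edge out of $a$, and stays directed until it reaches $b$ or its first collider. That collider is in $Z$ or has a descendant in $Z$. So $a$ has a proper descendant $w\in Z\cup\{b\}$ in the post-interventional graph, which means that $w\in U$ and $a\in B_U(w)$. Choose $w'$ for $b$ in the same way.

In the gadget $(a,b,w,w')$, all of $x,x',o,o'$ belong to vertices of $Z\cup\{a,b\}$. Once the value of $Z$ is fixed, $xx'oo'=\pm\varphi\psi$, where $\varphi$ and $\psi$ are nonempty products of coordinates of $a$ and of $b$ respectively. By (3) and the independence of the gadgets, $\varphi$ and $\psi$ have conditional mean $0$, while $\varphi\psi$ has conditional mean $\pm\varepsilon^2$. Hence $a$ and $b$ are dependent given $Z$. □

### Proof of Theorem 2

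By Theorem 1, we may consider a query algorithm with budget $T$. Each class contains at least two graphs, so $T\ge1$. We use two families of instances, padded with isolated vertices that we ignore.

**A missing edge.** Let $d\ge2$, and let $G$ have all edges $i\to j$ with $1\le i<j\le d+1$. For $3\le v\le d+1$, let $G_v$ be $G$ without the edge $1\to v$.

This edge can affect an answer only if $1\notin U$ and $v\in U$. Even then it has no effect if some $w<v$ is free, because of the path $1\to w\to v$. So $G_v$ and $G$ give the same answer unless $v=\min U$.

Fix the algorithm's random choices and run it on the answers of $G$, for at most $T$ queries. For all but $T$ values of $v$, its run on $G_v$ is the same, and this run is correct for at most one of them. For uniform $v$, the success probability is thus at most $(T+1)/(d-1)$. Hence

$$T\ge\tfrac23(d-1)-1.\tag{4}$$

**A hidden matching.** Let $k\ge1$ and suppose that $m=\lfloor n/k\rfloor\ge2^{16}$. Divide $\{1,\dots,km\}$ into $k$ *classes* by residue modulo $k$. Let $G_0$ have the edge $i\to j$ for all $i<j$ in different classes. Consider the graphs $G_0\cup F$, where $F$ is a matching of forward edges within classes. Their chromatic number is at most $2k$. We claim that they require

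$$T>\tfrac{k}{16}\log m.\tag{5}$$

Suppose that (5) fails. Say that $U$ *exposes* a pair $i<j$ from one class if $i\notin U$, $j\in U$, and no vertex of $U$ from another class lies between $i$ and $j$.

*Step 1: only exposed pairs affect an answer.* For a matching $F$ and $v\in U$,

$$B_U^{G_0\cup F}(v)=B_U^{G_0}(v)\cup\{i:(i,v)\in F\text{ and }U\text{ exposes }(i,v)\}.\tag{6}$$

The right side is clearly contained in the left. Conversely, take $i$ in the left side but not in $B_U^{G_0}(v)$. Then $i$ is in the class of $v$. No free vertex $z$ of another class lies between them, since $i\to z\to v$ would be a path of $G_0$. Thus $(i,v)$ is exposed, and the path from $i$ to $v$ stays in one class. As $F$ is a matching, this path is a single edge of $F$.

*Step 2: any $T$ queries leave many pairs unexposed.* List a query $U$ in increasing order and split it into maximal runs of elements of the same class. Consider a run that ends at $b$, where the previous run ends at $a$ (take $a=0$ for the first run). Let $J$ be the set of all vertices in $(a,b]$ that belong to the class of the run. Every pair exposed by $U$ has one end in $J\setminus U$ and the other in $J\cap U$, for one of these sets $J$.

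Discard the sets with $|J|=1$. For the others, $b-a\ge(|J|-1)k\ge|J|k/2$. The intervals $(a,b]$ of one query are disjoint, so its remaining sets have total size at most $2m$. Let $h(v)$ count the remaining sets, over all queries, that contain $v$. The average of $h(v)$ is at most $2T/k$.

For each remaining set $J$, independently delete either $J\cap U$ or $J\setminus U$ with equal probability, where $U$ is the query that produced $J$. No exposed pair survives. A vertex $v$ survives with probability $2^{-h(v)}$, so by convexity some outcome has at least

$$km\,2^{-2T/k}\ge km^{7/8}$$

survivors. By convexity again, the survivors contain at least $km^{7/8}(m^{7/8}-1)/2$ pairs within classes. So at least $N=km^{7/4}/4$ such pairs are unexposed.

*Step 3: the algorithm fails.* Put each pair within a class into $F$ independently with probability $p=1/(4\sqrt{km^3})$. The probability that $F$ is not a matching is at most $km^3p^2/2=1/32$.

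Answer the queries by the right side of (6), whether or not $F$ is a matching. Stop the algorithm if it exceeds its budget or receives an impossible answer. It must output $G_0\cup F$ with probability at least $\frac23\cdot\frac{31}{32}>\frac12$.

These answers inspect only exposed pairs. Given the algorithm's random choices and the status of all pairs it has exposed, the other pairs still belong to $F$ independently with probability $p\le1/2$. The output is therefore correct with probability at most

$$(1-p)^N\le\exp\!\big(-\sqrt k\,m^{1/4}/16\big)\le e^{-1}.$$

This contradiction proves (5).

**Conclusion.** The graphs $G_v$ have total degree and longest path at most $d$. For $k=1$, the graphs $G_0\cup F$ are matchings. So (4), (5) and $T\ge1$ give (a).

For (b), take $k=\lfloor\chi/2\rfloor$. If $m\ge2^{16}$, use (5). Otherwise $\log(2n/\chi)\le16$, and the bound follows from $T\ge1$ and from (4) with $d=\chi-1$. □

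### Proof of Theorem 3

For $d=1$, the claim follows from $T\ge 1$ and the matchings in (5) with $k=1$. Let $d\ge2$, and put $k=\min\{d-1,\lfloor(n-1)/2\rfloor\}$.

Fix a vertex $r$. Choose a uniformly random $k$-set $X\subseteq V\setminus\{r\}$, and let $Y=V\setminus(X\cup\{r\})$. Include all edges from $r$ to $X$ and from $X$ to $Y$. Include each edge from $r$ to $Y$ independently with probability $1/2$. The in-degree is at most $d$, and the longest path has length $2$.

Fix the learner's random choices, and hence its queries $U_1,\dots,U_T$. Call $v\ne r$ *masked* if every query containing $v$ meets $X$. If $y\in Y$ is masked, the edge $r\to y$ affects no answer. Indeed, it could matter only when $r$ is intervened on and $y$ is free, and then $r$ reaches $y$ through $X$ anyway. For such an $X$, the learner succeeds with probability at most $1/2$.

If no vertex of $Y$ is masked, then $X$ is exactly the set of masked vertices. It is then determined by the $T$ bits recording which queries meet $X$, so at most $2^T$ sets $X$ have this property. Hence

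$$\frac23\le\frac12+\frac{2^{T-1}}{\binom{n-1}{k}},\qquad\text{and so}\qquad T\ge k\log\frac{n-1}{k}-\log3.$$

We have $k\ge d/3$ and $(n-1)/k\ge\max\{2,n/d\}$. Together with $T\ge1$, this gives $T=\Omega(d\log(2n/d))$. □

### Proof of Theorem 4

Find a topological order by Lemma 1. In phase $j=0,\dots,\lceil\log n\rceil-1$, divide the order into blocks of $2^{j+1}$ consecutive vertices. Each block has a left and a right half of size $2^j$, except that the last block may be cut short. By induction, the subgraph induced on each half is known.

Color every right half properly, using a common set of at most $\min\{\chi,2^j\}$ colors, and sweep. Let $v$ lie in the right half of a block $I$. Any path to $v$ from a vertex of $I$ stays in $I$, and $v$ has no free parent in $I$. Hence $B(v)\cap I=\mathrm{Pa}(v)\cap I$. This determines the subgraph induced on $I$.

The total cost is at most

$$2\lceil\log n\rceil+\sum_{j<\lceil\log n\rceil}\min\{\chi,2^j\}=O(\chi\log(2n/\chi)).$$

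For the polynomial-time version, color greedily in topological order. This uses at most $\min\{d+1,2^j\}$ colors in phase $j$. □

### Proof of Theorem 5

Learn the ancestor relation and number the vertices $0,\dots,n-1$ in topological order. Sources are now known, and we leave them uncolored. For a non-source $v$, let $\pi(v)$ be its largest ancestor, which is necessarily a parent.

For each non-source $v$, maintain a set $\Gamma(v)$ of confirmed parents, initially $\{\pi(v)\}$, and a set $X(v)$ of clues, initially empty. When $X(v)\ne\emptyset$, write $x(v)=\max X(v)$. For the analysis, put

$$P(v)=\mathrm{Pa}(v)\setminus\Gamma(v),\qquad Q(v)=P(v)\cup\{\pi(p):p\in P(v)\text{ is not a source}\}.$$

We maintain the invariant $\Gamma(v)\cap Q(v)=\emptyset$. It holds initially, since all elements of $Q(v)$ are smaller than $\pi(v)$. Clues will always be drawn from $Q(v)$, so $x(v)<\pi(v)$.

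**One step.** A step sweeps several colorings of all the non-sources, such that for every non-source $v$:

- (i) in every coloring, no vertex of $\Gamma(v)\cup\{x(v)\}$ has the color of $v$;
- (ii) every $u$ with $\pi(u)=x(v)$ differs in color from $v$ in some coloring.

The conditions on $x(v)$ are omitted when $X(v)=\emptyset$.

Consider a query $U$ of this step that contains $v$. By (i), every free $p$ satisfies $\max B_U(p)=\pi(p)$. By (1) and the invariant, $B_U(v)\setminus\Gamma(v)$ is empty exactly when $P(v)$ is empty. Otherwise its maximum equals the maximum of

$$(P(v)\setminus U)\cup\{\pi(p):p\in P(v)\cap U\}.\tag{7}$$

If $P(v)\neq\emptyset$, let $y$ be the largest of these maxima over the step, so that $y\in Q(v)$. Writing $x=x(v)$, update as follows.

- If $X(v)=\emptyset$ or $y>x$, add $y$ to $X(v)$.
- If $y=x$, move $x$ from $X(v)$ to $\Gamma(v)$.
- If $y<x$, delete $x$ from $X(v)$.

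Suppose $y\le x$. Then no $p\in P(v)$ has $\pi(p)=x$, because (ii) and (7) would give $y\ge p>x$. If $y=x$, it follows that $x\in P(v)$, so the move is correct and preserves the invariant. If $y<x$, then (i) and (7) show that $x\notin P(v)$, and hence $x\notin Q(v)$.

In both cases $x$ lies outside $Q(v)$ after the update. Since $Q(v)$ only shrinks, $x$ is never added again. Initially $|Q(v)|\le2(d-1)$, so there are at most $4(d-1)$ updates for $v$. After $4d$ steps, therefore, $\Gamma(v)=\mathrm{Pa}(v)$ for all $v$.

**The colorings.** For each non-source $v$, choose a bit position $i$ at which $\pi(v)$ and $x(v)$ differ, or any position if $X(v)=\emptyset$. Label $v$ by the pair consisting of $i$ and the $i$-th bit of $\pi(v)$. If $\pi(u)=x(v)$, then $u$ and $v$ have different labels. There are at most $2\lceil\log n\rceil$ labels. Write them in base $b=2d+3$ with $t=\lceil\log_b(2\lceil\log n\rceil)\rceil$ digits.

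For each digit position, let $g(v)$ be that digit of the label of $v$. We construct two colorings $c$ and $c+g$ with values in $\mathbb Z_b$. Choose $c(v)$ in topological order so that both satisfy (i). This is possible because at most $2(d+1)<b$ values are forbidden. If $g(u)\ne g(v)$, one of the two colorings separates $u$ from $v$, which gives (ii).

The total cost is at most $2\lceil\log n\rceil+8dbt$. If $d\ge(\log n)^{1/3}$, then $t=O(1)$. Otherwise $d^2t=O(\log n)$. In both cases the cost is $O(d^2+\log n)$. □

### Proof of Lemma 2

Call $v$ *plausible* if $|H(v)|\le d$ and $\mathrm{An}(v)=H(v)\cup\mathrm{An}(H(v))$. We color only the plausible vertices, in topological order. Let $c(v)$ be the $(|H(v)|+1)$-th smallest positive integer that is not the color of a member of $H(v)$. Then $c(v)\le2d+1$. Moreover, for plausible $u$ and $v$,

$$H(u)\subsetneq H(v)\ \Longrightarrow\ c(u)<c(v),\tag{8}$$

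because $v$ takes an element of higher rank from a subset of the integers available to $u$.

Sweep $c$. Say that $v$ *passes* if it is plausible and its answer is $B(v)=H(v)$. Let $R$ be the set of vertices that do not pass. Then sweep the restriction of $c$ to $V\setminus R$.

Suppose that $u\to v$ is an edge between passing vertices of the same color. Applying (1) to the first sweep gives $H(u)\subseteq H(v)$, and (8) then forces $H(u)=H(v)$. Plausibility now gives $\mathrm{An}(u)=\mathrm{An}(v)$. This is impossible, since $u$ belongs to the second set but not to the first. So no vertex has a free parent in the second sweep, which therefore returns the true parent set of every $v\notin R$.

Finally, suppose that $H(v)=\mathrm{Pa}(v)$ and $|H(v)|\le d$. Then $v$ is plausible and no parent has its color, so $v$ passes. □

### Proof of Lemma 3

Let $A_i(v)$ denote $A_U(v)$, where $U$ is the color class of $v$ under $c_i$. Put

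$$\Phi_i(v)=\bigcup_{p\in\mathrm{Pa}(v)}A_i(p).$$

*Step 1: the sets $\Phi_i(v)$ are small.* Fix $v$ and $i$. Reveal the colors of the parents of $v$ under $c_i$ and mark these parents. Process the marked vertices one at a time. To process $x$, test for each unmarked parent $z$ of $x$ whether $c_i(z)=c_i(x)$, and mark $z$ if so. The final marked set is $\Phi_i(v)$.

Every test involves one of the at most $d$ colors that occur on $\mathrm{Pa}(v)$. All we know about an unmarked vertex is that it avoids some of these colors. Each test therefore succeeds with conditional probability at most $1/(W-d)\le1/(127d)$.

If $|\Phi_i(v)|>2K$, then the $(2K+1)$-th vertex is marked within the first $2Kd$ tests. At least $2K+1-d\ge K$ of these tests succeed. Hence

$$\Pr\big[|\Phi_i(v)|>2K\big]\le\binom{2Kd}{K}(127d)^{-K}\le\Big(\frac{2e}{127}\Big)^K\le16^{-K}.\tag{9}$$

*Step 2: high levels are conditionally rare.* Fix $j\ge1$ and put $s=2^{2^{j-1}}$. Call $u$ *heavy* if $|\Phi_i(u)|\le2K$ for all $i$ and $|A_i(u)|>s$ for at least four values of $i$. A vertex $u$ of level $j$ has $|B_i(u)|>ds$ for at least four values of $i$. So if none of the events in (9) occurs, every vertex of level $j$ is heavy.

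Now reveal the colors in a fixed topological order, all five colors of a vertex at once. The sets $\Phi_i(u)$ are determined before the turn of $u$, and its turn determines whether $u$ is heavy. If $c_i(u)=\gamma$, then $A_i(u)\setminus\{u\}$ is the set of vertices of $\Phi_i(u)$ with color $\gamma$. So when $|\Phi_i(u)|\le2K$, at most $2K/s$ of the $W$ colors give $|A_i(u)|>s$. The five colors of $u$ are independent, and therefore

$$\Pr[u\text{ is heavy}\mid\text{colors of earlier vertices}]\le\theta:=5(64s)^{-4}.\tag{10}$$

*Step 3: a short list contains few heavy vertices.* Put $k=k_j=\lceil4K/\log s\rceil$. For fixed $v$ and $i$, we claim that

$$\Pr\big[|B_i(v)|\le ds^2\text{ and }B_i(v)\text{ contains at least }k\text{ heavy vertices}\big]\le2\cdot16^{-K}.\tag{11}$$

The set $B_i(v)$ is itself random, so we take a union bound over the possible values of $A_i(v)$. Call $A\ni v$ a *cone* if all its vertices reach $v$ inside $A$.

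There are at most $\binom{d(a-1)}{a-1}\le(ed)^{a-1}$ cones of size $a$. To see this, explore the cone backwards from $v$ by breadth-first search, giving each processed vertex $d$ slots for its parents. The cone is determined by the $a-1$ slots at which new members are found. These slots belong to the first $a-1$ processed vertices.

Fix a cone $A$ of size $a$ with $|\mathrm{Pa}(A)\setminus A|\le ds^2$, a color $\gamma$, and a $k$-set $Z\subseteq\mathrm{Pa}(A)\setminus A$. Consider the event that $c_i$ equals $\gamma$ on $A$ and all vertices of $Z$ are heavy. Since $A$ and $Z$ are disjoint, revealing the colors in topological order and using (10) bounds its probability by $W^{-a}\theta^k$.

The event in (11) implies one of these events, with $A=A_i(v)$. Its probability is thus at most

$$\sum_{a\ge1}\Big(\frac{ed}{W}\Big)^{a-1}\binom{ds^2}{k}\theta^k\le2\Big(\frac{eds^2\theta}{k}\Big)^k.$$

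Since $k\ge d/s$, the base on the right is at most $es^3\theta\le1/s$. Finally $s^{-k}\le2^{-4K}$, which proves (11).

*Step 4: counting colors.* A level $j\ge1$ can be occupied only if $2^{2^{j-1}}<n$, so there are at most $\log n$ such levels. Since $K\ge1+\log n$, the probability that any event in (9) or (11) occurs for these levels is at most

$$(5n+10n\log n)\,16^{-K}\le n^{-2}.$$

Suppose that none occurs. A vertex $v$ of level $0$ has $|C(v)|\le4d$, so level $0$ uses at most $4d+1$ colors. For a vertex $v$ of level $j\ge1$, both sets forming $C(v)$ have size at most $ds^2$. Each of them contains at most $k_j-1$ vertices of level $j$. So level $j$ uses at most $2(k_j-1)+1\le8K/2^{j-1}+1$ colors. The total is at most

$$4d+1+16K+\log n\le20K.\qquad\square$$

### Proof of Lemma 4

Call $v$ *unlucky* if some parent of $v$ has the same color as $v$ in at least two of $c_1,\dots,c_5$.

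Suppose that $v$ is not unlucky. Then each parent of $v$ lies in at least one of any two of the sets $B_i(v)$, so $\mathrm{Pa}(v)\subseteq C(v)$. Hence no parent shares the color of $v$ in Step 3 of the algorithm, and $H(v)=\mathrm{Pa}(v)$. By Lemma 2, $v\notin R$.

Given the colors of all earlier vertices in a topological order, $v$ is unlucky with probability at most $10d/W^2\le1/(8d)$. Let $h=\lceil\log n\rceil$. There are at most $nd^{h-1}$ directed paths on $h$ vertices, as can be seen by following them backwards. Each consists entirely of unlucky vertices with probability at most $(8d)^{-h}$. So $R$ contains such a path with probability at most $n8^{-h}\le n^{-2}$. □

### Proof of Theorem 6

Lemma 2 returns true parent sets outside $R$, and Lemma 1 returns true parent sets inside $R$. Neither conclusion depends on the random colorings or on $d$ being a valid bound, so the output is always $D$. Steps 1 and 3 take one round each, and Steps 4 and 5 take two each. We may assume $d\le n$, and all computations then take polynomial time.

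Suppose that the in-degree is at most $d$. By Lemmas 3 and 4, with probability at least $1-2n^{-2}$ the number of queries is at most

$$\big(2\lceil\log n\rceil+640K\big)+20K+(4d+2)+3\lceil\log n\rceil\le700K.$$

In every case, the sweep in Step 3 and the final sweep in Step 5 use at most $n$ queries each. The expected number of queries is therefore at most $700K+2n\cdot2n^{-2}=O(d+\log n)$. □
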